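# An SNR-Independent Linear Rate for Secrecy Capacity in MIMO Wiretap Channels, and a Lower Bound for Closed-Form Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many closed-form matrix iterations are needed to reach the secrecy capacity of a Gaussian MIMO wiretap channel under a total power constraint. Let χ be the squared ratio of the largest to the smallest nonzero singular value of the stacked channel matrix. We give an iteration that solves the Lagrangian problem globally, for degraded and nondegraded channels alike, with contraction factor 1 − 1/(12χ). This factor depends neither on the signal-to-noise ratio (SNR) nor on the number of antennas. With bisection on the multiplier, O(χ log²(χ(2 + snr)/δ)) iterations of cubic cost reach capacity within δ nats per dimension. We then prove that a power of χ cannot be avoided in a bound of this form by any method built from matrix arithmetic and Lipschitz spectral functions of polylogarithmic precision. The lower bound needs no complexity assumption. Its hard channels have exponentially many antennas, and its exponent does not match that of the algorithm.**

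## I. Introduction

Multiple antennas let a transmitter protect a message by shaping its signal in space. The highest secure rate is attained by a Gaussian input [1]–[3], so the design task is to find the best transmit covariance matrix. This problem is nonconvex unless the channel is degraded.

Loyka and Charalambous [4] solved its minimax reformulation by Newton steps, at a cost of $O(n_T^6)$ each for $n_T$ transmit antennas. Nguyen, Vu, Juntti and Tran [5] obtained a globally convergent method with closed-form updates of cost $O(n_T^3)$. Other methods with cheap iterations appear in [6]–[8]. To our knowledge, none of them has an iteration bound that is polylogarithmic in the SNR and the accuracy. It has therefore remained unclear whether the whole problem can be solved at nearly cubic cost.

We show that the number of closed-form iterations is governed by the condition number χ of the stacked channel.

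- Theorem 1 gives an algorithm that converges at the global linear rate $1-1/(12\chi)$. For bounded χ its total cost is cubic, up to logarithmic factors in the SNR and the accuracy. This covers large i.i.d. Rayleigh channels whose stacked matrix has limiting aspect ratio different from one.
- Theorem 2 shows that no closed-form method of polylogarithmic precision can replace χ by $\chi^{o(1)}$ in the resulting dimension-free iteration bound. The model is defined in Section IV.

The algorithm uses three known tools: channel enhancement [3], [9], the full-rank solution for degraded channels [10], [11], and precoding by the generalized singular value decomposition (GSVD) [1], [12], [13]. GSVD precoding alone is generally suboptimal. The new step is to construct a sequence of auxiliary problems for which it is exactly optimal, and each of which removes a fixed fraction of the remaining error. As in [5], we decrease an upper bound by majorizing it. The rate argument is in the spirit of relative smoothness [14].

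The lower bound rests on the operator Lipschitz theorem of [15]. It tracks a rank-like quantity, as do lower bounds for noncommutative computation going back to [16]. Unlike in matrix-vector lower bounds such as [17], the method is allowed to read its entire input.

*Notation:* $X^*$, $|X|$ and $\mathrm{Tr}\,X$ are the conjugate transpose, determinant and trace. $\|X\|$ is the spectral norm and $\|X\|_r$ the Schatten $r$-norm, so $\|X\|_2$ is the Frobenius norm. The semidefinite order is $\succeq$. Logarithms are natural.

## II. Background

### A. Wiretap MIMO Channel Model

The receiver and the eavesdropper have $n_R$ and $n_E$ antennas. They observe $Hx+z_R$ and $Gx+z_E$, where the noises are standard complex Gaussian and the channels are known. Put $A=H^*H$ and $B=G^*G$. The secrecy capacity at power $P>0$ is [1], [2]

$$C^\star=\max_{S\succeq0,\ \mathrm{Tr}S\le P}C(S),\qquad C(S)=\log|I+AS|-\log|I+BS|. \tag{1}$$

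Projecting $S$ onto the row space of $\bar H=[H^T,G^T]^T$ preserves $C(S)$ and does not increase the power. We therefore work on that space, of dimension $n\ge1$, where $M=A+B\succ0$. Define

$$\alpha=\|M\|,\qquad \chi=\|M\|\,\|M^{-1}\|,\qquad \mathrm{snr}=\alpha P/n .$$

For $0<\delta\le1$, a feasible $S$ is *δ-optimal* if $C(S)\ge C^\star-n\delta$. We write $\xi=\chi(2+\mathrm{snr})/\delta$. For $\lambda>0$, let

$$\mathcal L_\lambda(S)=C(S)-\lambda\,\mathrm{Tr}S,\qquad V(\lambda)=\max_{S\succeq0}\mathcal L_\lambda(S).$$

### B. Existing Solution

The outer loop of [5] starts from $S_0=0$ and linearizes $\log|I+BS|$ at each iterate. This can be slow even when $\chi=1$.

Take scalars $A=2$ and $B=1$. The update maximizes $\log(1+2S)-S/(1+S_t)$, so $S_t=\min\{t/2,P\}$ and

$$C^\star-C(S_t)\ge\frac1{2+t}-\frac1{2+2P}.$$

For $P=1/\delta$, the method needs $\Omega(1/\delta)$ outer iterations. At high SNR the curvatures of the two logarithms nearly cancel, and linearizing one of them loses this cancellation. Our auxiliary problems keep both logarithms.

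## III. Proposed Algorithm

Fix $0<\lambda\le\alpha$. Call $N\succ0$ *admissible* if $N^{-1}\succeq A$ and $N^{-1}\succ B$. Such an $N$ is the noise covariance of an enhanced receiver that dominates both actual receivers. Each iteration has two steps:

- Compute an upper bound $U_\lambda(N)$ on $V(\lambda)$.
- Solve an auxiliary wiretap problem by GSVD precoding, which gives a covariance $S_+$ and a better admissible matrix $N_+$.

We use the functions

$$\varphi_\Delta(Q)=Q(I+\Delta Q)^{-1},\qquad \psi_\Delta(Q)=\mathrm{Tr}(Q\Delta)-\log|I+Q\Delta| .$$

**Lemma 1.** *Let $Z\succ0$ and $Z^{-1}+\Delta\succ0$. On the set $0\preceq Q\preceq Z$, the matrix $\varphi_\Delta(Q)$ is positive semidefinite and nondecreasing in $Q$, and $\nabla\psi_\Delta(Q)=\Delta\varphi_\Delta(Q)\Delta$. In particular, $\psi_\Delta$ is nondecreasing. If $0\preceq Q\preceq Q'\preceq Z$ and $Q'-Q\preceq\kappa(Z-Q')$ with $\kappa\ge0$, then*

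$$\psi_\Delta(Q')-\psi_\Delta(Q)\le\kappa\,[\psi_\Delta(Z)-\psi_\Delta(Q')]. \tag{2}$$

**Lemma 2.** *Let $N\succ0$, $0\preceq B\prec N^{-1}$ and $\Lambda\succeq0$. For $S\succ-N$ put*

$$g(S)=\log|I+N^{-1}S|-\log|I+BS|-\mathrm{Tr}(\Lambda S).$$

*Suppose that $S_0\succ-N$, and that $Z=(S_0+N)^{-1}$ and $Q=\varphi_{S_0}(B)$ satisfy $Z=Q+\Lambda$. Then, with $\Delta=S-S_0$,*

$$g(S)=g(S_0)-[\psi_\Delta(Z)-\psi_\Delta(Q)]\le g(S_0). \tag{3}$$

Both lemmas are proved in Appendix A.

### A. Finding the Upper Bound for Fixed $N$

For admissible $N$, set

$$B_N=B(I-NB)^{-1},\quad Z=\tfrac12\big(\lambda I+(\lambda^2I+4\lambda B_N)^{1/2}\big),\quad S_N=Z^{-1}-N. \tag{4}$$

Here $B_N=B+B(N^{-1}-B)^{-1}B\succeq0$. We have $I+S_NB=(I+Z^{-1}B_N)(I-NB)$ and $Z^2=\lambda Z+\lambda B_N$. Hence

$$Q:=\varphi_{S_N}(B)=B_N(I+Z^{-1}B_N)^{-1}=Z-\lambda I .$$

Lemma 2 with $\Lambda=\lambda I$ shows that $S_N$ maximizes $g$ over all $S\succ-N$. The matrix $S_N$ may be indefinite. Define $U_\lambda(N)=g(S_N)$. Since $N^{-1}\succeq A$, we have $U_\lambda(N)\ge V(\lambda)$.

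### B. Finding $S_+$ and $N_+$

Put $c=\lambda/(2\alpha)$ and

$$\begin{aligned}E&=\tfrac12M-M(N^{-1}-A+2M)^{-1}M,& A'&=A+E,\\ Q'&=Z-cA',& B'&=(Q'^{-1}-S_N)^{-1}.\end{aligned} \tag{5}$$

The auxiliary problem has receiver $A'$, eavesdropper $B'$ and power cost $c\,\mathrm{Tr}(A'S)$. The correction $E$ makes $A'$ comparable to $M$, even when $A$ is singular. The choice of $B'$ compensates, to first order at $S_N$, for the change in the power cost.

Because the cost matrix is a multiple of $A'$, one congruence diagonalizes the whole auxiliary problem. Choose $T$ with $T^*A'T=I$ and $T^*B'T=\mathrm{diag}(g_i)$. Let $s_i=0$ if $g_i+c\ge1$. Otherwise let $s_i$ be the positive root of $(1+s)(1+g_is)=(1-g_i)/c$. Set

$$S_+=T\,\mathrm{diag}(s_i)\,T^*,\qquad N_+=T\,\mathrm{diag}\big(1/\max\{1,g_i+c\}\big)\,T^*. \tag{6}$$

### C. The Proposed Algorithm

**Algorithm 1** (fixed λ, tolerance η)

1. Set $N_0=(M+\lambda I)^{-1}$.
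2. For $t=0,1,\dots$, obtain $(S_{t+1},N_{t+1})$ from $N_t$ by (4)–(6).
3. Stop when $U_\lambda(N_t)-\mathcal L_\lambda(S_{t+1})\le n\eta$, and return $S_{t+1}$.

**Algorithm 2** (power $P$, accuracy δ)

1. Set $\eta=(\delta/9)^2$, $\lambda_l=0$, $\lambda_u=\alpha$ and $S_u=0$.
2. While $\lambda_u-\lambda_l>n\eta/P$, run Algorithm 1 at $\lambda=(\lambda_l+\lambda_u)/2$ and call its output $S$. If $\mathrm{Tr}S>P$, set $(\lambda_l,S_l)=(\lambda,S)$. Otherwise set $(\lambda_u,S_u)=(\lambda,S)$.
3. Return $S_u$.

### D. Convergence Analysis

The main estimate compares the progress of one iteration with the entire duality gap.

**Lemma 3.** *If $N$ is admissible, then (5) and (6) are well defined, $N_+$ is admissible, and*

$$U_\lambda(N)-\mathcal L_\lambda(S_+)\le12\chi\,[U_\lambda(N)-U_\lambda(N_+)]. \tag{7}$$

**Theorem 1.** *For every channel and every $0<\lambda\le\alpha$, the iterates of Algorithm 1 satisfy $\mathcal L_\lambda(S_{t+1})\le V(\lambda)\le U_\lambda(N_t)$ and*

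$$U_\lambda(N_t)-\mathcal L_\lambda(S_{t+1})\le12\chi\,n\Big[1+2\log\Big(1+\frac\alpha\lambda\Big)\Big]\Big(1-\frac1{12\chi}\Big)^t. \tag{8}$$

*Algorithm 2 returns a δ-optimal covariance after $O(\chi\log^2\xi)$ such iterations in total, with an absolute implied constant.*

The proofs are in Appendices B and C.

### E. Complexity Analysis

As in [5], we count exact arithmetic operations and charge $O(n^3)$ for an eigenvalue decomposition. After one singular value decomposition of $\bar H$, Algorithm 2 costs $O(\chi n^3\log^2\xi)$ operations.

Suppose that $\bar H$ has i.i.d. standard complex Gaussian entries, as in the experiments of [5], and that $(n_R+n_E)/n_T\to\beta\in(0,\infty)\setminus\{1\}$. Then $\chi\to(1+\sqrt\beta)^2/(1-\sqrt\beta)^2$ almost surely [18]. The total cost is then that of ordinary water-filling times $O(\log^2((2+\mathrm{snr})/\delta))$.

## IV. A Lower Bound for Closed-Form Methods

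We now ask whether other closed-form updates could remove the factor χ. Let $H$ and $G$ be $n\times n$. A *closed-form program of precision $b$*, for an integer $b\ge1$, keeps a list of $n\times n$ matrices, initially $I,H,G$. One step does the following.

1. Form a square block matrix with at most $2^b$ block rows. Each block is a linear combination of listed matrices and their adjoints, with coefficients of absolute sum at most $2^b$.
2. Take its Hermitian part, and apply to the eigenvalues a function $f:\mathbb R\to[-2^b,2^b]$ with Lipschitz constant at most $2^b$.
3. Add the blocks of the result to the list.

The output is a block produced in the last step. The coefficients and functions may depend on $(H,G,P)$ in any way. Thus water levels, line searches and momentum parameters are free of charge.

Sums, products, inverses, square roots and water-filling each take $O(1)$ steps, with $b$ logarithmic in the norms of the matrices and inverses involved. For example, $XY$ is a block of the square of the block tridiagonal Hermitian matrix with zero diagonal and superdiagonal $(X,Y)$. The updates of [5] are of this form. General entrywise operations are excluded.

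Our iteration also takes $O(1)$ steps, with $b=O(\log\xi)$ whenever $|\log\alpha|=O(\log\xi)$. Indeed, Appendix B gives

$$N_t^{-1}\succeq B+\frac{\lambda I}{12\chi},\qquad N_{t+1}^{-1}\preceq N_t^{-1}+3\alpha I,\qquad Q'\succeq\frac{\lambda I}4,\qquad A'\succeq\frac M6,$$

and $s_i$ is a $2c^{-2}$-Lipschitz function of $g_i$.

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. For every sufficiently large even $m$, there are a degraded channel with $n_T=n_R=n_E=50\cdot8^m$, a power $P$ and an accuracy δ such that $\alpha\ge1$ and*

$$\max\{\alpha,\ \chi,\ \mathrm{snr},\ 1/\delta\}\le m^{c_1},$$

*and such that every closed-form program of precision $b$ that outputs a δ-optimal covariance in $L$ steps satisfies $bL\ge c_0m$.*

On these channels $\log\xi=O(\log m)$. Hence, for any $\gamma<1/c_1$, no method of precision $\mathrm{polylog}\,\xi$ always finishes in $\chi^\gamma\,\mathrm{polylog}\,\xi$ steps.

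The proof encodes a linear matrix equation in a wiretap channel. In the next lemma, "poly" denotes a quantity at most $d^{O(1)}$, where the exponent depends only on $k$.

**Lemma 4.** *Let $d\ge k\ge2$. Let $\mathcal T(Y)=\sum_{a=1}^kF_aYF_a'$ be an invertible map on real $p\times p$ matrices, with $\|F_a\|,\|F_a'\|\le d$ and $\|\mathcal T^{-1}X\|_2\le d\|X\|_2$ for all $X$. There exist*

- *a linear map $\mathcal Y$ into $k\times k$ block matrices with $\|\mathcal Y(X)-I_k\otimes\mathcal T^{-1}X\|_2\le\|X\|_2/d$,*
- *symmetric matrices $B$ and $A(X)$ of order $2k^2p$, where $A(\cdot)$ is affine and 2-Lipschitz in $\|\cdot\|_{4/3}$,*
- *numbers $0<P_0\le2k^2p$ and $\delta\ge1/\mathrm{poly}$,*
- *a map π that extracts a fixed $p\times p$ submatrix and multiplies it by a scalar of size at most poly,*

*with the following property. Suppose that $\|X_j\|,\|\mathcal Y(X_j)\|\le d^3$ for $j=1,\dots,J$. Then $I\preceq B\preceq A(X_j)\preceq\mathrm{poly}\cdot I$. Moreover, for the direct sum of the channels $(A(X_j),B)$ at power $JP_0$, the diagonal blocks $S^{(j)}$ of any δ-optimal covariance satisfy*

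$$\frac1J\sum_j\big\|\pi(S^{(j)})-\mathcal Y(X_j)_{11}\big\|_1\le\frac pd. \tag{9}$$

Lemma 4 and Theorem 2 are proved in Appendices D and E.

Since $m$ is of order $\log n$, Theorem 2 does not exclude iteration counts that are polylogarithmic in $n$. Lemma 4 gives a conditional obstacle to those, for algorithms of any kind.

**Corollary 1.** *Suppose that δ-optimal covariances of all degraded channels can be computed in $n^3\,\mathrm{polylog}(n\xi)$ operations. Then, for fixed $k$, every equation $\mathcal T(Y)=X$ as in Lemma 4 with $\|X\|_2\le1$ can be solved to Frobenius error η in $p^3\,\mathrm{polylog}(pd/\eta)$ operations.*

*Proof:* Increase $d$ to at least $2p/\eta$. Then $\|\mathcal Y(X)\|\le\sqrt k\,d+1\le d^3$, so (9) with $J=1$ gives error at most $(p+1)/d\le\eta$. Building the channel in Appendix D takes $O(p^3)$ operations. ∎

To our knowledge, no such solver is known for general equations with three or more terms. See [19] for a survey.

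## V. Conclusion

Iterated GSVD precoding reaches the secrecy capacity of every Gaussian MIMO wiretap channel under a total power constraint, with a contraction factor that depends only on χ. For closed-form programs of polylogarithmic precision, the best dimension-free iteration bound lies between $\chi^{\Omega(1)}$ and $O(\chi)$, up to logarithmic factors. The exact exponent remains open. All results here are analytical, and we report no numerical experiments.

## Appendix A: Proof of Lemmas 1 and 2

For Lemma 1, choose $0\le\theta<1$ with $\Delta\succeq-\theta Z^{-1}$. Then $I+Q^{1/2}\Delta Q^{1/2}\succeq(1-\theta)I$ for $0\preceq Q\preceq Z$, so both functions are smooth there.

For $Q\succ0$ we have $\varphi_\Delta(Q)=(Q^{-1}+\Delta)^{-1}$, which is positive and nondecreasing. The singular case follows by continuity. Differentiation gives $\nabla\psi_\Delta(Q)=\Delta-\Delta(I+Q\Delta)^{-1}=\Delta\varphi_\Delta(Q)\Delta$.

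Put $\Gamma=\nabla\psi_\Delta(Q')\succeq0$. Integrating the gradient along the segments from $Q$ to $Q'$ and from $Q'$ to $Z$ gives

$$\psi_\Delta(Q')-\psi_\Delta(Q)\le\mathrm{Tr}[\Gamma(Q'-Q)]\le\kappa\,\mathrm{Tr}[\Gamma(Z-Q')]\le\kappa[\psi_\Delta(Z)-\psi_\Delta(Q')].$$

For Lemma 2, note that $Q\succeq0$ by Lemma 1. We have

$$|I+N^{-1}S|=|I+N^{-1}S_0|\,|I+Z\Delta|,\qquad |I+BS|=|I+BS_0|\,|I+Q\Delta| .$$

Together with $Z=Q+\Lambda$, these give the identity in (3). The inequality follows from Lemma 1, because $Z^{-1}+\Delta=S+N\succ0$. ∎

## Appendix B: Proof of Lemma 3

*Step 1: The auxiliary channel.* We claim that

$$0\preceq E\preceq M/2,\qquad A+4E\preceq N^{-1},\qquad M/6\preceq A'\preceq3M/2. \tag{10}$$

These statements are invariant under congruence, so we may check them with $M=I$. Put $X=N^{-1}-A\succeq0$. Then $E=\frac12X(X+2I)^{-1}$, which gives everything except the lower bound on $A'$.

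Since $N^{-1}\succeq B=I-A$, we have $A'\succeq A+\frac12I-(3I-2A)^{-1}$. The function $a+\frac12-\frac1{3-2a}$ is concave on $[0,1]$, with endpoint values $1/6$ and $1/2$. This proves (10).

In the original coordinates, it follows that

$$\frac{\lambda}{12\chi}I\preceq cA'\preceq\frac{3\lambda}4I. \tag{11}$$

Hence $Q+\lambda I/4\preceq Q'\prec Z$, and $Q'^{-1}-S_N=N+Q'^{-1}-Z^{-1}\succ N$. So $B'$ exists and $0\prec B'\prec N^{-1}$.

Also, $B=\varphi_{-S_N}(Q)$ and $B'=\varphi_{-S_N}(Q')$. Since $Z^{-1}-S_N=N\succ0$, Lemma 1 gives $B\preceq B'$. By (6),

$$N_+^{-1}\succeq A',\qquad B'+cA'\preceq N_+^{-1}\preceq B'+(1+c)A'.$$

Thus $N_+$ is admissible.

*Step 2: Majorization.* Define

$$e(S)=\log|I+BS|+\lambda\mathrm{Tr}S,\qquad e'(S)=\log|I+B'S|+c\,\mathrm{Tr}(A'S)+\text{const},$$

with the constant chosen so that $e'(S_N)=e(S_N)$. Let $S\succ-B'^{-1}$ and $\Delta=S-S_N$, so that $Q'^{-1}+\Delta\succ0$. Since $Q+\lambda I=Q'+cA'=Z$, Lemma 1 gives

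$$e(S)-e'(S)=\psi_\Delta(Q')-\psi_\Delta(Q)\ge0. \tag{12}$$

The scalar choices in (6) give

$$(S_++N_+)^{-1}=\varphi_{S_+}(B')+cA',\qquad |I+N_+^{-1}S_+|=|I+A'S_+| .$$

By Lemma 2, the maximum of $\log|I+N_+^{-1}S|-e'(S)$ over $S\succ-N_+$ is therefore

$$V':=\log|I+A'S_+|-e'(S_+).$$

As $N_+\prec B'^{-1}$, inequality (12) holds on this entire domain. Hence $U_\lambda(N_+)\le V'$.

*Step 3: Comparison of the two gaps.* Put $\Delta=S_+-S_N$ and $\ell(X)=\log|I+XS_+|$. By (3) and (12),

$$V'-\mathcal L_\lambda(S_+)=[\ell(A')-\ell(A)]+[\psi_\Delta(Q')-\psi_\Delta(Q)], \tag{13}$$

$$U_\lambda(N)-V'=[\ell(N^{-1})-\ell(A')]+[\psi_\Delta(Z)-\psi_\Delta(Q')]. \tag{14}$$

All four brackets are nonnegative. By (11), $Q'-Q=\lambda I-cA'\preceq(12\chi-1)(Z-Q')$. So (2) bounds the second bracket of (13) by $12\chi-1$ times the second bracket of (14).

For the first brackets, write $S_+=WW^*$ with $W=T\,\mathrm{diag}(\sqrt{s_i})$. Since $s_i>0$ only when $g_i<1$,

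$$W^*(A+E)W\succeq W^*B'W\succeq W^*(M-A)W\succeq W^*(2E-A)W .$$

Thus $W^*EW\preceq2W^*AW$, and the eigenvalues $\mu_i$ of $(I+W^*AW)^{-1}W^*EW$ lie in $[0,2]$. On this interval $(1+\mu)^2\le1+4\mu$. Using $\ell(A+xE)-\ell(A)=\sum_i\log(1+x\mu_i)$ and (10), we obtain

$$2[\ell(A')-\ell(A)]\le\ell(A+4E)-\ell(A)\le\ell(N^{-1})-\ell(A).$$

So the first bracket of (13) is at most the first bracket of (14).

Adding (13) and (14) now gives $U_\lambda(N)-\mathcal L_\lambda(S_+)\le12\chi[U_\lambda(N)-V']$. Step 2 completes the proof. ∎

## Appendix C: Proof of Theorem 1

Put $\epsilon_t=U_\lambda(N_t)-V(\lambda)\ge0$. By (7),

$$\epsilon_t\le U_\lambda(N_t)-\mathcal L_\lambda(S_{t+1})\le12\chi(\epsilon_t-\epsilon_{t+1})\le12\chi\epsilon_t .$$

Hence $\epsilon_{t+1}\le(1-\frac1{12\chi})\epsilon_t$. The factorization below (4) and $Z\succeq\lambda I$ give

$$U_\lambda(N_0)\le-\log|\lambda N_0|-\log|I-N_0B|+\lambda\mathrm{Tr}N_0\le n[1+2\log(1+\alpha/\lambda)].$$

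Since $V(\lambda)\ge0$, this proves (8).

Algorithm 2 makes $O(\log\xi)$ calls, each with $\alpha/\lambda\le2\,\mathrm{snr}/\eta$. By (8), each call takes $O(\chi\log\xi)$ iterations. It remains to show that the feasible output $S_u$ is δ-optimal.

Write $\lambda=\lambda_u$ and $\tau=\sqrt\eta$. There is an admissible $N$ with $U_\lambda(N)\le\mathcal L_\lambda(S_u)+n\eta$. This also holds if $\lambda_u$ was never updated, because $V(\alpha)=0$ and $\epsilon_t\to0$.

Keep $N$ fixed and put $u(\mu)=U_\mu(N)$. Then $u'(\mu)=\mathrm{Tr}N-\mathrm{Tr}Z^{-1}$, with $Z$ given by (4) at the multiplier μ. Each eigenvalue $x$ of $Z^{-1}$ solves $\mu x(1+\beta x)=1$ for an eigenvalue $\beta\ge0$ of $B_N$. Hence $|dx/d\mu|\le\mu^{-2}$ and $u''(\mu)\le n/\mu^2$.

We claim that $\lambda(P-\mathrm{Tr}S_u)\le8n\tau$. If $\lambda_l<(1-\tau)\lambda$, the stopping rule gives $\lambda P\le n\tau$, and the claim holds. Otherwise $S_l$ exists, has trace above $P$, and satisfies

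$$\mathcal L_{\lambda_l}(S_l)\ge V(\lambda_l)-n\eta\ge V(\lambda)-n\eta\ge u(\lambda)-2n\eta .$$

Using $u(\mu)\ge\mathcal L_\mu(S)$ for $S=S_l$ and $S=S_u$, we get

$$u((1-\tau)\lambda)\ge u(\lambda)-3n\eta+\tau\lambda P,\qquad u((1+\tau)\lambda)\ge u(\lambda)-n\eta-\tau\lambda\,\mathrm{Tr}S_u .$$

By the bound on $u''$, the two left sides sum to at most $2u(\lambda)+4n\tau^2$. This proves the claim. Finally,

$$C^\star\le V(\lambda)+\lambda P\le C(S_u)+n\eta+8n\tau\le C(S_u)+n\delta .\qquad∎$$

## Appendix D: Proof of Lemma 4

*Step 1: One-term equations.* For $Y=(Y_{ab})_{a,b\le k}$, consider the following $r=k^2$ expressions:

- $Y_{ab}$, for $a\ne b$;
- $Y_{aa}-Y_{11}+Y_{a1}-Y_{1a}$, for $a\ge2$;
- $\sum_{a,b}F_aY_{ab}F_b'$, listed last.

Each has the form $U_iYV_i$. For the second kind, take $U_i=(e_a-e_1)^T\otimes I$ and $V_i=(e_a+e_1)\otimes I$.

Let $\mathcal A(Y)=(U_iYV_i)_{i\le r}$. From $\mathcal A(Y)$ one recovers in turn the off-diagonal blocks, the differences $Y_{aa}-Y_{11}$, and $\mathcal T(Y_{11})$. So $\mathcal A$ and $\mathcal A^{-1}$ have norm at most poly with respect to the Frobenius norm. Also, $\mathcal A(I_k\otimes\mathcal T^{-1}X)=(0,\dots,0,X)$.

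For $\rho\ge2$, put $\beta_i=\rho^{2i}$ and $w_{ij}=\sqrt{\beta_i\beta_j}/(\beta_i+\beta_j)$. Then $w_{ii}=1/2$, and $w_{ij}\le1/\rho$ for $i\ne j$. Define $Y=\mathcal Y(X)$ by

$$\sum_{i,j}w_{ij}U_i^*U_iYV_jV_j^*=\tfrac12U_r^*XV_r^*. \tag{15}$$

The operator on the left is within $\mathrm{poly}/\rho$ of $\frac12\mathcal A^*\mathcal A$. The right side equals $\frac12\mathcal A^*\mathcal A(I_k\otimes\mathcal T^{-1}X)$. A sufficiently large $\rho\le\mathrm{poly}$ therefore makes $\mathcal Y$ well defined, with the stated accuracy.

*Step 2: The channel.* Write $\hat Y=\begin{bmatrix}0&Y\\Y^*&0\end{bmatrix}$, and define $\hat X$ likewise. Let $K$ be the vertical stack of the matrices $\beta_i^{1/4}\mathrm{diag}(U_i,V_i^*)$. Let Π be the orthogonal projector onto $\ker K^*$. Put

$$D=\mathrm{diag}(\beta_iI_{2p}),\qquad \mathcal H(S)=DS+SD,\qquad \tilde X=\mathrm{diag}(0,\dots,0,\beta_r^{1/2}\hat X),$$

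$$S_1=\mathcal H^{-1}(K\hat YK^*-\tilde X).$$

Equation (15) says exactly that $K^*S_1K=0$. Also, $\mathrm{Tr}S_1=0$.

Let $i$ and $j$ index the expressions $Y_{12}$ and $Y_{21}$. The upper right $p\times p$ part of block $(i,j)$ of $S_1$ is $\omega Y_{11}$, where $\omega=(\beta_i\beta_j)^{1/4}/(\beta_i+\beta_j)$. The same part of Π is zero, because each block of $K$ is block diagonal.

Choose $1\le q\le\mathrm{poly}$, depending only on $k$ and $d$, that bounds $1/\omega$, $\|D\|$, $\|K\|^2$, $\|Y\|$, $\|\tilde X\|$ and $\|S_1\|$ whenever $\|X\|,\|\mathcal Y(X)\|\le d^3$. For small $\nu,\epsilon\in(0,1)$, set $\sigma=2q^2/\nu$ and

$$B=D-\tfrac12I,\qquad A(X)=D+\tfrac12I+\epsilon\big(\sigma\mathcal H(\Pi)-qKK^*-\tilde X\big),$$

$$S_0=\epsilon(\sigma\Pi+S_1+\nu I),\qquad \Phi=K(\hat Y+qI)K^*\succeq0 .$$

The compression of $S_1$ to the range of $I-\Pi$ vanishes, and $(\sigma-q)\nu\ge q^2$. Hence $S_0\succeq0$.

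Let $P_0=\mathrm{Tr}S_0$, which does not depend on $X$. Let π extract the part described above and divide it by $\epsilon\omega$, so that $\pi(S_0)=Y_{11}$. When $\epsilon q\sigma$ is below a small absolute constant, the stated bounds on $A$, $B$ and $P_0$ hold.

Write $A=A(X)$. The gradient of $C$ at $S_0$ is $\Gamma=(I+AS_0)^{-1}(A-B)(I+S_0B)^{-1}$. To first order in ε it equals $A-B-\mathcal H(S_0)=I-\epsilon\Phi-2\epsilon\nu D$. Thus

$$\Gamma=I-\epsilon\Phi+\Xi,\qquad\|\Xi\|\le2\epsilon\nu q+O(\epsilon^2q^2\sigma^2),$$

and in particular $\Gamma\succeq I/2$. Moreover, $\mathrm{Tr}(\Phi S_0)=\epsilon\nu\,\mathrm{Tr}\Phi$ and $\|\Phi\|\le2q^2$.

*Step 3: Stability.* Now let $A,B,S_0,\Phi,\Gamma,\Xi$ denote the direct sums over $X_1,\dots,X_J$, of order $n=2k^2pJ$. Let $S$ be δ-optimal, and put $\Delta=S-S_0$, $v=\|\Delta\|_1/n$ and $Q=(B^{-1}+S_0)^{-1}$. Since $S_0$ is feasible,

$$-n\delta\le C(S)-C(S_0)=\mathrm{Tr}(\Gamma\Delta)-[\psi_\Delta(Q+\Gamma)-\psi_\Delta(Q)].$$

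From $\mathrm{Tr}\Delta\le0$ and $\mathrm{Tr}(\Phi S)\ge0$, we get $\mathrm{Tr}(\Gamma\Delta)\le n(2\epsilon^2\nu q^2+\|\Xi\|v)$. By the gradient formula in Lemma 1 and the Cauchy–Schwarz inequality, the bracket is at least

$$\tfrac12\mathrm{Tr}\big[\Delta(B^{-1}+S)^{-1}\Delta\big]\ge\frac{\|\Delta\|_1^2}{2\,\mathrm{Tr}(B^{-1}+S)}\ge\frac{nv^2}4 .$$

Therefore $v\le4\|\Xi\|+2(\delta+2\epsilon^2\nu q^2)^{1/2}$, which gives

$$v/\epsilon=O\big(q\sqrt\nu+\epsilon q^2\sigma^2+\sqrt\delta/\epsilon\big).$$

Choose ν, then ε, then δ, each at least $1/\mathrm{poly}$, so that $v/\epsilon\le1/(2k^2qd)$. Passing to the block diagonal part or to a submatrix does not increase the trace norm, so (9) follows. ∎

## Appendix E: Proof of Theorem 2

We use the following theorem of Potapov and Sukochev [15]. For $1<r<\infty$ there is a constant $C_r$, independent of the dimension, such that

$$\|f(X)-f(Y)\|_r\le C_r\,\mathrm{Lip}(f)\,\|X-Y\|_r \tag{16}$$

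for all Hermitian $X,Y$ and all Lipschitz $f:\mathbb R\to\mathbb R$.

The plan is to make the optimal covariance correlate with a certain rearrangement of the entries of a random matrix. A short program cannot produce this correlation.

*Step 1: The equation.* Let $p=2^m$. Index the entries of a $p\times p$ matrix by strings of $2m$ bits, row bits first. Define the shift

$$(\mathcal SX)_{x_1\dots x_{2m}}=X_{x_2\dots x_{2m}x_1}.$$

Splitting by the values of $x_1$ and $x_{m+1}$ writes $\mathcal S$ as a sum of four terms $FXF'$, where $F$ and $F'$ are partial permutation matrices. Put $\theta=1-1/m$ and $\mathcal T=\mathrm{id}-\theta\mathcal S$. Then $\mathcal T^{-1}=\sum_{l\ge0}\theta^l\mathcal S^l$ has norm at most $m$. Apply Lemma 4 with $k=5$ and $d=m$.

Let $\mathcal R=\mathcal S^{m/2}$ and $\langle X,Y\rangle=p^{-1}\mathrm{Re\,Tr}(X^*Y)$. Let $X$ have independent real $\mathcal N(0,1/p)$ entries. Powers of $\mathcal S$ permute entries, so every $\mathbb E\langle\mathcal S^lX,\mathcal RX\rangle$ is nonnegative. The term $l=m/2$ gives

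$$\mathbb E\langle\mathcal T^{-1}X,\mathcal RX\rangle\ge\theta^{m/2}\ge\tfrac12. \tag{17}$$

*Step 2: A fixed program.* Consider programs with $bL\le c_0m$. We take $c_0$ so small that each factor of the form $m^{O(1)}2^{O(bL)}$ below is at most $p^{1/8}$ for large $m$.

Fix all coefficients and functions of such a program. Run it on $G=B^{1/2}$ and $H=h(A(X))$, where $h(x)=\max\{x,1\}^{1/2}$. Let $F(X)$ be π applied to its output. Then $\|F(X)\|\le p^{1/8}$. By (16), each step multiplies Lipschitz constants in $\|\cdot\|_{4/3}$ by at most $2^{O(b)}$. Hence

$$\|F(X)-F(X')\|_{4/3}\le p^{1/8}\|X-X'\|_{4/3}. \tag{18}$$

The real $2\times2$ matrices have an orthogonal basis made of orthogonal matrices. Taking tensor products gives an orthonormal basis $\mathcal B$ of $\mathbb R^p$ whose members, reshaped as $\sqrt p\times\sqrt p$ matrices, are $p^{-1/4}$ times orthogonal matrices.

Splitting each index into halves, we have

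$$(\mathcal RX)_{(i_1,i_2),(j_1,j_2)}=X_{(i_2,j_1),(j_2,i_1)}.$$

For $u,v\in\mathcal B$, the matrix $\mathcal R(uv^T)$ is thus, up to a column permutation, a Kronecker product of two such scaled orthogonal matrices. All its singular values equal $p^{-1/2}$. So

$$\|uv^T\|_{4/3}=1,\qquad\|\mathcal R(uv^T)\|_4=p^{-1/4}.$$

Expand $X$ in the orthonormal basis $\{uv^T\}$, and let $\partial_{uv}$ be the derivative in the direction $uv^T$. Gaussian integration by parts, Hölder's inequality and (18) give

$$\mathbb E\langle F(X),\mathcal RX\rangle=\frac1{p^2}\sum_{u,v\in\mathcal B}\mathbb E\,\mathrm{Re\,Tr}\big[(\partial_{uv}F)^*\mathcal R(uv^T)\big]\le p^{-1/8}. \tag{19}$$

*Step 3: Bounded samples.* Let $\mathcal E$ be the event that $\|X\|,\|\mathcal RX\|\le30$ and $\|\mathcal Y(X)\|\le m^3$.

Consider any linear map of Frobenius operator norm at most $a$ into real matrices of order at most $5p$. Each bilinear form of the image of $X$ on unit vectors is Gaussian with variance at most $a^2/p$. A union bound over $1/4$-nets shows that the image has spectral norm above $30a$ with probability at most $2\cdot9^{10p}e^{-225p/2}\le e^{-p}$.

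The map $\mathcal Y$ has norm at most $3m$, so $\Pr(\mathcal E)\ge1-3e^{-p}$ for $m\ge10$. By the Cauchy–Schwarz inequality, conditioning on $\mathcal E$ changes the expectations in (17) and (19) by $o(1)$, uniformly over programs.

*Step 4: All programs at once.* On $\mathcal E$, every spectrum to which a program applies a function lies in $[-p^{1/8},p^{1/8}]$. Partition the programs into classes as follows. Programs in one class have the same $b$, $L$, block sizes and output position. Their coefficients agree within $p^{-1/4}$, and so do their functions on this interval.

Each function is $p^{1/8}$-Lipschitz and bounded by $p^{1/8}$, so rounding it on a grid leaves $\exp(O(p^{1/2}\log p))$ possibilities. There are at most $m$ functions and at most $p^{1/8}$ coefficients. Hence $e^p$ classes suffice for large $m$.

By (16) with $r=2$ and induction over the steps, two programs in one class satisfy, on $\mathcal E$,

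$$p^{-1/2}\|F(X)-\tilde F(X)\|_2\le m^{O(1)}2^{O(bL)}p^{-1/4}\le p^{-1/8}.$$

Draw $J=p^2$ independent samples $X_j$ conditioned on $\mathcal E$. The correlations in (17) and (19) are then bounded by $O(p^{1/8})$. By Hoeffding's inequality, each empirical mean deviates from its expectation by more than $1/20$ with probability $\exp(-\Omega(p^{7/4}))$. Take a union bound over one representative of each class. This yields samples for which

$$\frac1J\sum_j\langle\mathcal T^{-1}X_j,\mathcal RX_j\rangle\ge0.4,\qquad\frac1J\sum_j\langle F(X_j),\mathcal RX_j\rangle\le0.1, \tag{20}$$

simultaneously for every program with $bL\le c_0m$.

*Step 5: The hard channel.* Take $H=\bigoplus_jA(X_j)^{1/2}$, $G=\bigoplus_jB^{1/2}$ and $P=JP_0$. This channel is degraded and has $50p^3=50\cdot8^m$ antennas at each node. Lemma 4 gives the required bounds on α, χ, snr and $1/\delta$.

However its coefficients and functions were chosen, a program acts on this direct sum block by block, with the same operations on every block. So $\pi(S^{(j)})=F(X_j)$. If its output is δ-optimal, then (9) and the accuracy of $\mathcal Y$ give

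$$\frac1J\sum_j\big|\langle F(X_j)-\mathcal T^{-1}X_j,\mathcal RX_j\rangle\big|\le\frac{30}m+\frac{900}m .$$

For large $m$ and $bL\le c_0m$, this contradicts (20). ∎
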